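# The Minimax Error of Over-the-Air Federated Learning with Unknown Channel Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, the server observes the agents' signals summed with weights set by the channel. If these weights are unknown but identically distributed, they average out, and the correct model can be learned without estimating them. We determine what is possible without this symmetry. Let the weights be arbitrary, except that they lie within a relative tolerance $\delta$ of their nominal values. For smooth strongly convex costs, a large number $T$ of channel uses, and sufficiently many agents, the minimax mean squared error has order $\delta^4/T$. The constants depend on neither the number of agents nor the dimension. In comparison, direct analog aggregation stalls at $\delta^2$, and polling gives $1/T$. The upper bound uses a randomized modulation whose mean received phase is exactly independent of the channel. The lower bound holds for every interactive protocol, even on a static, noiseless channel with unlimited power and precision.

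## I. INTRODUCTION

Federated learning trains a common model on data that stay with their owners. In a wireless network, the uplink is its bottleneck, because separate transmissions take time proportional to the number of agents. Over-the-air computation lets all agents transmit together and uses the channel to add their signals. The resulting sum is weighted by channel coefficients, and measuring every coefficient brings back a cost per agent.

Oksuz, Molinari, Sprekeler, and Raisch [1] showed that this measurement can be omitted. Their algorithm, FedCOTA, converges to the minimizer of the average cost when the coefficients are independent and identically distributed across agents and time. This assumption is essential to the algorithm. If some agents are persistently received one percent more strongly than others, FedCOTA minimizes a reweighted cost, and further communication does not correct the error.

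Later work treats unequal channels in several ways. A minimax objective replaces the average cost in [2]. The bias is traded against variance in [3], using known path losses, and is removed in [4], where each agent knows its instantaneous coefficient. Linear transceivers are optimized against channel estimation errors in [5]. The occupancy scheme of [6] needs no channel knowledge and estimates a sum with mean squared error of order $1/T$. It discards amplitudes, so it gains nothing from an approximately calibrated channel. Compute-and-forward [7] turns coefficient mismatch into noise, whose variance grows with the number of transmitters. As for converses, the bounds for over-the-air estimation in [8] rest on receiver noise and a power constraint, and they do not measure the cost of unknown coefficients.

We ask how accurately the average cost can be minimized, by any protocol, when the coefficients are only known to lie in $[1-\delta,1+\delta]$. Our contributions are the following.

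- We give an algorithm with mean squared error $O(\delta^4/T)$ for every sequence of coefficients and every number $N$ of agents. It uses no pilots, and the coefficients may change with every symbol.
- We prove that every protocol has error $\Omega(\delta^4/T)$ as long as $T$ is below a constant times $\delta^2N$. This covers pilots, scheduling, coding, and feedback. To our knowledge, neither this bound nor the matching rate was known.
- We show that this range is the right one, up to logarithms, for fixed dimension and condition number. The number of channel uses needed for root mean squared error $\epsilon$ is then $1+\min\{\delta^4/\epsilon^2,\ \delta^2N\}$, up to logarithmic factors.

Several ingredients have earlier sources. Reduction modulo a lattice is central to [7]. Reading a sum from the characteristic function of a Lévy process is used for sketching in [9], and frequency doubling is standard in phase estimation [10]. Our addition is a jump distribution whose phase is constant over an interval of channel coefficients.

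The converse introduces two fictitious parties who hold adjacent vertices of a cycle, as in the cycle promise of [11], and it uses the conditioning of [12]. The closest results are the bound for estimating correlations in [13] and the direct sum theorem for variance in [14]. The former concerns binary and Gaussian sources. The latter loses a constant number of bits per coordinate, which is far more than the information available here. We use an orthogonality argument without this loss, which also accommodates real-valued messages.

Section II states the problem. Section III presents and analyzes the algorithm, and Section IV proves the lower bound. Section V evaluates an example, and Section VI concludes. Two technical proofs are in the Appendix.

### Notation

The Euclidean norm is $\|\cdot\|$, projection onto $\Theta$ is $\mathbf P_\Theta$, the imaginary unit is $\iota$, and $\{z\}$ is the fractional part of $z$. Arguments of complex numbers lie in $(-\pi,\pi]$, with $\arg 0=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

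Differential entropy $h$ and mutual information $I$ are in nats. The Hellinger distance is $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$, and
$$
\mathcal H(U;V\mid W)=\mathbb E\,H^2(P_{V\mid U,W},P_{V\mid W}).
$$
This quantity is symmetric in $U,V$, satisfies data processing, and is at most $\min\{2,I(U;V\mid W)\}$. If $V'$ is independent of $U$ given $W$, then $\mathcal H(U;V,V'\mid W)=\mathcal H(U;V\mid V',W)$.

## II. PROBLEM DESCRIPTION

### A. Federated Learning with Constraints

Agent $i\in\{1,\dots,N\}$ holds a private cost $f_i:\mathbb R^m\to\mathbb R$. The server seeks
$$
\theta^*=\arg\min_{\theta\in\Theta}\mathcal L(\theta),\qquad \mathcal L=\frac1N\sum_{i=1}^N f_i .
$$

**Assumption 1.** The set $\Theta$ is nonempty, convex, and compact. Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i\|\le G$ on $\Theta$. We write $\kappa=L/\mu$.

### B. Over-the-Air Communication

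We use the channel of [1] and count scalar symbols. In channel use $k$, agent $i$ sends $s_i(k)\in\mathbb R$, and the server receives
$$
y_k=\sum_{i=1}^N\alpha_i(k)s_i(k). \tag{1}
$$

**Assumption 2.** For a known $\delta\in(0,1)$, all $\alpha_i(k)$ lie in $[1-\delta,1+\delta]$. They form an arbitrary fixed array, unknown to the agents and the server.

Any known positive upper and lower bounds on the coefficients can be put in this form by scaling the signals. The coefficients may also represent the errors left by imperfect channel inversion. Random coefficients that are independent of the protocol's randomness are covered by conditioning.

A *protocol* may depend on $N,m,\Theta,\mu,L,G,\delta$, and $T$. Each $s_i(k)$ is an arbitrary measurable function of $f_i$, of $y_1,\dots,y_{k-1}$, and of shared and private randomness. Thus the downlink is unrestricted. After $T$ channel uses, the server outputs $\hat\theta$, with error $\mathbb E\|\hat\theta-\theta^*\|^2$.

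## III. FEDERATED PHASE-BASED OVER-THE-AIR LEARNING (FedPOTA) ALGORITHM

Suppose that an agent holding a small number $z\ge0$ sends $z$ minus a random integer with mean $z$. The integer vanishes modulo one. The signal has mean zero and can have variance $O(z)$, so a coefficient error adds centered noise of variance $O(\delta^2z)$. The agents can therefore scale their numbers until the sum has order $\delta^{-2}$, and still read that sum modulo one with constant noise. We now choose the random integer so that reduction modulo one also causes no phase bias.

### A. Algorithm

**Modulation.** Define
$$
b_j=\frac{2(-1)^{j+1}}{j}\left(\frac{\sin(\pi j/6)}{\pi j/6}\right)^3,\qquad
\Lambda=2\pi^2\sum_{j\ge1}j^2|b_j|\approx141,
$$
and put $\Omega=1/(\Lambda\delta^2)$ and $\delta_0=(2\Lambda)^{-1/2}<1/4$. For $z\ge0$, let
$$
\operatorname{Enc}(z)=\{z\}-\sum_{j\ge1}j\operatorname{sgn}(b_j)P_j, \tag{2}
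$$
where the $P_j$ are independent Poisson variables with means $\{z\}|b_j|$. Almost surely, only finitely many are nonzero. Every transmission uses fresh private randomness.

**Refining an average.** Suppose the agents hold $w_i\ge0$, and the server has an estimate $\hat p$ of $p=N^{-1}\sum_iw_i$. In the procedure $\operatorname{Refine}(\omega,n)$, every agent sends $\operatorname{Enc}(\omega w_i/N)$ in each of $n$ channel uses. The server then updates
$$
\hat p\leftarrow\hat p+\frac1{2\pi\omega}\arg\Big(\frac1n\sum_k e^{2\pi\iota(y_k-\omega\hat p)}\Big). \tag{3}
$$

**Representing vectors.** Fix $d\in\{1,\dots,m\}$ and split the coordinates into $\lceil m/d\rceil$ blocks of size at most $d$. In each block, choose a $1/2$-net of the unit sphere with at most $5^d$ points. Call the resulting unit vectors $\phi_1,\dots,\phi_J$, so that $J\le5^dm$.

For a nonzero vector in one block, subtracting its norm times the net point nearest to its direction leaves at most half the norm. By iteration and the Cauchy–Schwarz inequality, every $g$ with $\|g\|\le G$ can be written as
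$$
g=\rho G\sum_jw_j\phi_j,\qquad w_j\ge0,\quad\sum_jw_j\le1,\quad\rho=2\sqrt{\lceil m/d\rceil}. \tag{4}
$$
For $d=1$, this just separates positive and negative coordinates.

> **Algorithm 1: FedPOTA, for $\delta\le\delta_0$**
>
> Choose $\theta(0)\in\Theta$. Set $\lambda=\ln(3T/\delta)$, $K=\lceil4\kappa\lambda\rceil$, $B=\lfloor T/(2K)\rfloor$, and $n_0=\lceil C_0\lambda\rceil$, with $C_0$ a large absolute constant. For $t=0,\dots,2K-1$:
>
> 1. The server broadcasts $\theta(t)$. Agent $i$ represents $\nabla f_i(\theta(t))$ by weights $w_{ij}$ as in (4).
> 2. For each $j$, set $\hat p_j=0$ and $\omega_j=1/4$. While $\omega_j(\hat p_j+1/J)\le\Omega/4$, run $\operatorname{Refine}(\omega_j,n_0)$ on $(w_{ij})_i$, and then double $\omega_j$.
> 3. For each $j$, run $\operatorname{Refine}(\omega_j,n_j)$ with $n_j=\lceil B\Omega/(32\omega_j)\rceil$.
> 4. Set $\hat g=\rho G\sum_j\hat p_j\phi_j$. If Steps 2 and 3 would exceed $B$ channel uses, stop them and set $\hat g=0$ instead.
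> 5. With $u_t=\kappa+\max\{0,t-K\}$, set $\theta(t+1)=\mathbf P_\Theta\big(\theta(t)-\hat g/(\mu u_t)\big)$.
>
> Output $\hat\theta=\theta(2K)$.

For $\delta>\delta_0$, the target rate has order $1/T$, and we replace Steps 2–4 by polling. In each of $B$ channel uses, the server names a uniformly random agent $i$. This agent sends $(2/(1-\delta))^j$ with probability $w_{ij}$ and is silent with the remaining probability. The received amplitude identifies $j$. The server averages the corresponding vectors $\rho G\phi_j$, counting silence as zero.

### B. Preliminaries

**Lemma 1.** *Let $\delta\le1/4$. If agent $i$ sends $\operatorname{Enc}(z_i)$, the received value $y$ satisfies*
$$
\mathbb E\,e^{2\pi\iota y}=A\,e^{2\pi\iota\sum_iz_i},
$$
*where $A$ is real and $\exp(-\Lambda\delta^2\sum_i\{z_i\})\le A\le1$.*

*Proof.* The $1$-periodic function equal to $2\pi u$ on $(-1/2,1/2)$ has sine coefficients $2(-1)^{j+1}/j$. Convolving it three times with the uniform density on $[-1/12,1/12]$ gives
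$$
\psi(u)=\sum_{j\ge1}b_j\sin(2\pi ju).
$$
Hence $\psi(\alpha)=2\pi(\alpha-1)$ whenever $|\alpha-1|\le1/4$. By the formula for the Poisson characteristic function,
$$
\mathbb E\,e^{2\pi\iota\alpha\operatorname{Enc}(z)}
=\exp\Big(\iota\{z\}\big(2\pi\alpha-\psi(\alpha)\big)-\{z\}\sum_j|b_j|(1-\cos2\pi j\alpha)\Big).
$$
The imaginary part of the exponent is $2\pi\{z\}$. Moreover, $0\le1-\cos2\pi j\alpha\le2\pi^2j^2(\alpha-1)^2$. Multiplying over the agents proves the claim. ∎

**Lemma 2.** *Let $\delta\le1/4$. Suppose that, before a call of $\operatorname{Refine}(\omega,n)$, we have $\omega|\hat p-p|\le1/4$ and $\min\{\omega p,N\}\le\Omega$. Conditionally on the past, the scaled error $\varepsilon=\omega(\hat p-p)$ after the call satisfies*
$$
\mathbb E\varepsilon^2\le C/n,\qquad|\mathbb E\varepsilon|\le C/n,\qquad\mathbb P(|\varepsilon|>1/8)\le4e^{-cn}.
$$

*Proof.* By Lemma 1, the average in (3) equals $e^{2\pi\iota\omega(p-\hat p)}(\bar A+\Xi)$. Here $\bar A\in[1/e,1]$ is deterministic, and $\Xi$ is an average of $n$ independent centered variables of modulus at most $2$. We have $\mathbb E|\Xi|^2\le1/n$, and Hoeffding's inequality gives $\mathbb P(|\Xi|>\bar A/2)\le4e^{-cn}$.

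If $|\Xi|\le\bar A/2$, the two factors have arguments of magnitude at most $\pi/2$ and $\pi/6$. Their arguments therefore add, so $2\pi\varepsilon=\arg(1+\Xi/\bar A)$ and $|\varepsilon|\le1/12$. In all cases $|\varepsilon|\le1$. Consequently, the bounds
$$
|\varepsilon|\le C|\Xi|,\qquad\big|2\pi\varepsilon-\operatorname{Im}\Xi/\bar A\big|\le C|\Xi|^2 \tag{5}
$$
hold everywhere. Taking expectations completes the proof. ∎

We say that a call *fails* if $|\varepsilon|>1/8$.

### C. Convergence Analysis of the FedPOTA Algorithm

**Lemma 3.** *If $B\ge C25^dm\lambda^2$, then, conditionally on the past, the error $\Delta=\hat g-\nabla\mathcal L(\theta(t))$ satisfies*
$$
\mathbb E\|\Delta\|^2\le V:=\frac{C\rho^2G^2\delta^4}{B},\qquad\|\mathbb E\Delta\|^2\le\frac{25^dm}{B}V .
$$

*Proof.* For $\delta>\delta_0$, polling is unbiased and has variance at most $\rho^2G^2/B$, which suffices. Let $\delta\le\delta_0$, so that $\Omega\ge2$. Put $p_j=N^{-1}\sum_iw_{ij}$, and note that $\sum_j(p_j+1/J)\le2$.

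As long as no call fails, the following holds at each test of the loop in Step 2:
$$
\omega_j|\hat p_j-p_j|\le1/4,\qquad\omega_j(p_j+1/J)\le\Omega. \tag{6}
$$
It holds initially. If the loop is entered, then $\omega_j(p_j+1/J)\le\Omega/4+1/4\le\Omega/2$, so a successful call and a doubling preserve (6). The loop thus runs at most $\log_2(4J\Omega)$ times, and on exit
$$
\omega_j(p_j+1/J)\ge\Omega/4-1/4\ge\Omega/8. \tag{7}
$$
It follows that $\sum_jn_j\le B/2+J$. Step 2 takes at most $CJ\lambda^2$ channel uses, so the budget is respected.

Condition on an outcome of Step 2 without failures. The final errors $\hat p_j-p_j$ are then independent. By Lemma 2 and (7),
$$
\operatorname{Var}\hat p_j\le\frac{C}{\omega_j^2n_j}\le\frac{C(p_j+1/J)}{B\Omega^2},\qquad
|\mathbb E\hat p_j-p_j|\le\frac{C}{\omega_jn_j}\le\frac{C}{B\Omega}.
$$
The total variance of $\hat g$ is therefore at most $C\rho^2G^2/(B\Omega^2)$. Within each block, Cauchy–Schwarz gives $\|\sum_j\beta_j\phi_j\|^2\le5^d\sum_j\beta_j^2$. Hence the squared bias is at most $C5^dJ\rho^2G^2/(B\Omega)^2$. Since $5^dJ\le25^dm\le B$, both bounds have the required form.

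For large $C_0$, the probability of a failure in Step 2 is at most $4Te^{-cn_0}\le(\delta/T)^4$. Each update changes $\hat p_j$ by at most $1/(2\omega_j)$, so $|\hat p_j|\le4$ always. Thus $\|\Delta\|\le5T\rho G$, and failures only change the constants. ∎

We can now state the upper bound.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le d\le m$. If $T\ge C25^dm\kappa^2\ln^3(3T/\delta)$, then FedPOTA takes at most $T$ channel uses and, for every $N$,*
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le C\Big\lceil\frac md\Big\rceil\frac{G^2}{\mu^2}\,\frac{\delta^4}{T}.
$$

*Proof.* The condition on $T$ ensures that Lemma 3 applies and that $B\ge25^dmK$. The conditional bias of $\hat g$ is therefore at most $b=\sqrt{V/K}$.

For $\theta\in\Theta$, strong convexity and optimality of $\theta^*$ give $\mu\|\theta-\theta^*\|^2\le\nabla\mathcal L(\theta)^\top(\theta-\theta^*)$. Hence $\|\theta-\theta^*\|\le G/\mu$. For $0<\eta\le1/L$, the map $\theta\mapsto\theta-\eta\nabla\mathcal L(\theta)$ is a $(1-\eta\mu)$-contraction, and $\theta^*=\mathbf P_\Theta(\theta^*-\eta\nabla\mathcal L(\theta^*))$.

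Write $D_t^2=\mu^2\mathbb E\|\theta(t)-\theta^*\|^2$. Nonexpansiveness of the projection gives
$$
u_t^2D_{t+1}^2\le(u_t-1)^2D_t^2+2(u_t-1)D_tb+V. \tag{8}
$$
For $t<K$, we have $u_t=\kappa\le K$. Using $2D_tb\le D_t^2+b^2$ in (8) yields $D_{t+1}^2\le(1-1/\kappa)D_t^2+2V/\kappa^2$. Therefore
$$
D_K^2\le e^{-K/\kappa}G^2+2V/\kappa .
$$
For $t\ge K$, put $F_t=(u_t-1)^2D_t^2$. Since $2b\sqrt{F_t}\le F_t/K+V$, inequality (8) gives $F_{t+1}\le(1+1/K)F_t+2V$. Thus $F_{2K}\le e(F_K+2KV)$. As $u_{2K}-1\ge K\ge\kappa$, we obtain
$$
D_{2K}^2\le e\big(e^{-K/\kappa}G^2+4V/K\big).
$$
Finally, $e^{-K/\kappa}\le\delta^4/T$ and $KB\ge T/4$. ∎

**Remark 1.** For $\delta\le\delta_0$, the algorithm does not depend on the absence of noise. Independent Gaussian receiver noise of variance at most one multiplies $A$ in Lemma 1 by a factor in $[e^{-2\pi^2},1]$, which only changes constants. Since $\sum_jjb_j=\psi'(0)/(2\pi)=1$, the signals are centered. Under (6), their expected energies sum to at most $1/(2\pi^2\delta^2)$ per channel use, regardless of $N$. Complex coefficients with $|\alpha_i(k)-1|\le\delta$ are handled by taking the real part of (1).

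When $T$ is large compared with $\delta^2N$, the same modulation converges much faster.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$, error at most $\epsilon^2G^2/\mu^2$ is attainable with $C\kappa m(1+\delta^2N)\ell^3$ channel uses, where $\ell=\ln(3\kappa mN/\epsilon)$.*

*Proof.* Run $\lceil\kappa\ln(4/\epsilon)\rceil$ projected gradient steps of size $1/L$. If every gradient is accurate to $\epsilon G/4$, the contraction above gives a final distance of at most $\epsilon G/(2\mu)$.

For $\delta\le\delta_0$, split the agents into at most $C(1+\delta^2N)$ groups of size at most $\Omega$. When one group transmits, the second hypothesis of Lemma 2 holds at every frequency. For each group and coordinate, map $[-G,G]$ affinely onto $[0,1]$, start from $\hat p=0$, and refine at the frequencies $1/4,1/2,1,\dots$. The required accuracy takes $C\ell$ calls. With $C\ell$ channel uses per call, the probability of any failure during the run is at most $\epsilon^2/2$. Even after a failure, the distance is at most $G/\mu$.

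For $\delta>\delta_0$, the agents take turns sending $C\ell$ bits per coordinate by on-off keying. ∎

## IV. A LOWER BOUND FOR ALL PROTOCOLS

We construct instances in which the mean of the data varies with a parameter $\tau$, while every channel-weighted mean stays fixed. We then show that the whole transcript has Fisher information only about $T/\delta^2$ about $\tau$.

### A. A Family of Instances

Let $q$ be the least odd integer with $q\ge3/\delta$, so that $3<q\le5/\delta$. Consider a cycle with vertices $0,\dots,2q-1$. Edge $l\in\{1,\dots,2q\}$ joins $l-1$ to $l$ modulo $2q$. Give it a sign, a label, and a nominal coefficient:
$$
\sigma_l=(-1)^{l+1},\qquad
\chi_l=\begin{cases}+1,&l\le q,\\-1,&l>q,\end{cases}\qquad
\bar a_l=1-\frac{\sigma_l\chi_l}{q}.
$$
Let $\mathbf e_{+1},\mathbf e_{-1}$ be the standard basis of $\mathbb R^2$, and put $\bar p_v=\sum_{l\le v}\sigma_l\bar a_l\mathbf e_{\chi_l}$. Since $q$ is odd, the numbers $\sigma_l\bar a_l$ sum to zero on each half of the cycle. Thus $\bar p_0=\bar p_q=\bar p_{2q}=0$.

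Let $\xi$ collect independent uniform variables on $[-1/q,1/q]$, namely $\xi^+$, $\xi^-$, and $\xi_v$ for $v\notin\{0,q\}$. Place vertex $v$ at
$$
p_v=\bar p_v+\begin{cases}(\xi^+,\xi^-),&v\in\{0,q\},\\(\xi_v,\xi^-),&0<v<q,\\(\xi^+,\xi_v),&q<v<2q.\end{cases}
$$

Fix $\tau\in[-1/2,1/2]$. To generate one agent, draw $\xi$ and, independently, an edge $l$ with probability
$$
\pi_l=\frac{1+\tau\sigma_l}{2q}\ge\frac1{4q}.
$$
Let $X$ record the index and the position $p(X)$ of the even endpoint. Let $Y$ do the same for the odd endpoint. The agent's datum is $x=\chi_l$, and its channel coefficient $a$ is defined by
$$
p(Y)-p(X)=a\,\mathbf e_x . \tag{9}
$$
Here $a=\bar a_l+\xi'-\xi''$, where $\xi'$ and $\xi''$ are the perturbations of the odd and even endpoints in direction $\mathbf e_x$. Given the edge, $\xi''$ is independent of $Y$, and $\xi'$ is independent of $X$. This gives three properties.

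- **(P1)** $|a-1|\le3/q\le\delta$ and $\mathbb E_\tau[(1-a)x]=\tau/q$.
- **(P2)** Given $(Y,x)$, the coefficient $a$ lies in an interval of length $4/q$ and has density at most $q/2$. The same holds given $(X,x)$.
- **(P3)** $Y$ determines $x$ unless its index is $q$, and $X$ determines $x$ unless its index is $0$.

Generate $n$ agents independently, and keep their coefficients fixed in time. From now on, $x,a,X,Y$ denote the vectors of their variables. A deterministic protocol produces a transcript $y=(y_1,\dots,y_T)$ of the form
$$
y_k=o_k(y_{<k})+\sum_{i=1}^na_i\,u_{ki}(x_i,y_{<k}), \tag{10}
$$
with measurable functions $u_{ki}$ and $o_k$. The offset $o_k$ accounts for any further agents whose data and coefficients are fixed. The variables $X,Y$ are used only in the analysis.

### B. Preliminaries

A real-valued transcript can have infinite mutual information with $a$. The first two lemmas give finite bounds that suffice. They apply to any transcript of the form (10).

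**Lemma 4.** *Fix $x$. Let the $a_i$ be independent, each supported on an interval of length $r$ and with density at most $2/r$. Then $\sum_i\mathcal H(a_i;y)\le6T$.*

**Lemma 5.** *Let $n\ge T$ and $q\ge1$, and let $x\in\{-1,1\}^n$ be random. Suppose that, given $x$, the $a_i\in[0,2]$ are independent with densities at most $q$. Then $I(x;y)\le2T\ln(2en\sqrt q/T)$.*

*Proofs.* See the Appendix. ∎

A *two-party transcript* $\Pi$ is a finite sequence of real messages. Each message is a measurable function of the earlier ones and of either $X$ alone or $Y$ alone.

**Lemma 6.** *Let the pairs $(X_i,Y_i)$ be independent, let $\Pi$ be a two-party transcript, and put $W_i=(X_{<i},Y_{>i},\Pi)$. Let $S_i$ be a bounded centered function of $(X_i,Y_i)$. Let $R_i$ be a bounded function of $(X_i,Y_i,W_i)$ with*
$$
\mathbb E[R_i\mid X_i,W_i]=\mathbb E[R_i\mid Y_i,W_i]=0. \tag{11}
$$
*Then, for every set $M$ of indices,*
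$$
\mathbb E\Big(\mathbb E\Big[\sum_{i\in M}S_i\,\Big|\,\Pi\Big]\Big)^2\le\sum_{i\in M}\mathbb E(S_i-R_i)^2 .
$$

*Proof.* Given $(X_{\le i},Y_{>i})$, the vectors $X_{>i}$ and $Y_{\le i}$ are independent. Conditioning a product measure on a function of one factor leaves a product measure. By induction over the messages, the two vectors remain independent when $\Pi$ is also given. This fact, its symmetric counterpart, and (11) imply
$$
\mathbb E[R_i\mid X,Y_{>i},\Pi]=0,\qquad\mathbb E[R_i\mid X_{<i},Y,\Pi]=0 .
$$
For $j>i$, both $S_j$ and $R_j$ are functions of $(X,Y_{>i},\Pi)$. For $j<i$, they are functions of $(X_{<i},Y,\Pi)$. Hence $\mathbb ER_iS_j=\mathbb ER_iR_j=0$ for $i\ne j$. Also $\mathbb ES_iS_j=0$, so the variables $S_i-R_i$ are pairwise orthogonal. Since $\mathbb E[R_i\mid\Pi]=0$, Jensen's inequality applied to $\sum_{i\in M}(S_i-R_i)$ proves the claim. ∎

### C. Analysis of the Transcript

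**Lemma 7.** *Let $n\ge3T$ be divisible by $3$. For the instances of Section IV-A and all $|\tau|\le1/2$, the Fisher information of $y$ satisfies*
$$
\mathcal I(\tau)\le CT\big(q^2+q\ln(qn/T)\big).
$$

*Proof.* Let $l_i$ be the edge of agent $i$. Relative to $\tau=0$, the transcript has density $\mathbb E_0[\prod_i(1+\tau\sigma_{l_i})\mid y]$, which is a positive polynomial in $\tau$. Therefore
$$
\mathcal I(\tau)=\mathbb E\Big(\mathbb E\Big[\sum_iS_i\,\Big|\,y\Big]\Big)^2,\qquad S_i=\frac{\sigma_{l_i}}{1+\tau\sigma_{l_i}},
$$
where all expectations are now taken under $\tau$. Each $S_i$ is centered, and $|S_i|\le2$.

*Step 1: two-party simulation.* Regard $u_{ki}(\cdot,y_{<k})$ as a vector in $\mathbb R^2$. By (9),
$$
y_k=o_k+\sum_iu_{ki}^\top p(Y_i)-\sum_iu_{ki}^\top p(X_i).
$$
Let $\Pi$ list these two sums for every $k$. It is a two-party transcript that determines $y$. Conversely, $\Pi$ is determined by $(Y,y)$, and also by $(X,y)$.

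*Step 2: construction of $R_i$.* Fix an order of the agents and an agent $i$. Given its perturbations $\xi$, let $F_l$ be the density of $W_i$ when its edge is $l$. We take jointly measurable densities with respect to the sum of these $2q$ conditional laws. Put $F_{\min}=\min_lF_l$ and
$$
\tilde R_i=S_i\frac{F_{\min}(W_i)}{F_{l_i}(W_i)},\qquad R_i=\mathbb E[\tilde R_i\mid X_i,Y_i,W_i].
$$
Let $X(l)$ be the value of $X_i$ on edge $l$. For every bounded measurable $\varphi$,
$$
\mathbb E[\tilde R_i\varphi(X_i,W_i)\mid\xi]=\frac1{2q}\sum_l\sigma_l\int F_{\min}(w)\,\varphi(X(l),w)=0,
$$
because the two edges at an even vertex have the same $X(l)$ and opposite signs. The same argument applies to $Y_i$, so (11) holds.

For a vertex $v$ with incident edges $l,l'$, put $H_v=\|\sqrt{F_l}-\sqrt{F_{l'}}\|_2$. Summing differences around the cycle gives $\|\sqrt{F_l}-\sqrt{F_{\min}}\|_2\le\sum_vH_v$ for every $l$. Moreover, $(F_l-F_{\min})^2/F_l\le4(\sqrt{F_l}-\sqrt{F_{\min}})^2$. It follows that
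$$
\mathbb E(S_i-R_i)^2\le\mathbb E(S_i-\tilde R_i)^2\le16\,\mathbb E\Big(\sum_vH_v\Big)^2. \tag{12}
$$

*Step 3: adjacent edges.* Put $Z_i=(X_{<i},(Y_j)_{j\ne i},y)$. For the values specified by $\xi$ and edge $l$, let $Q_l$, $Q_l'$, and $Q_l''$ be the laws of $Z_i$ given $(Y_i,x_i,a_i)$, given $(Y_i,x_i)$, and given $Y_i$, respectively. Agent $i$ affects $Z_i$ only through $(x_i,a_i)$, so $Q_l$ is also the law of $Z_i$ given $\xi$ and $l_i=l$.

The two edges at an odd vertex $v$ have the same $Y_i$, and hence the same $Q_l''$. By Step 1, $W_i$ is a function of $(Y_i,Z_i)$. Data processing and the triangle inequality give
$$
H_v\le\sum_{l\ni v}\big(H(Q_l,Q_l')+H(Q_l',Q_l'')\big).
$$
By (P3), the second term vanishes except on the two edges at $v=q$. Every edge has exactly one odd endpoint. Using Cauchy–Schwarz and $\pi_l\ge1/(4q)$, we obtain
$$
\begin{aligned}
\mathbb E\Big(\sum_{v\text{ odd}}H_v\Big)^2
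&\le16q^2\,\mathcal H(a_i;Z_i\mid Y_i,x_i)+16q\,\mathcal H(x_i;Z_i\mid Y_i)\\
&\le16q^2\,\mathcal H(a_i;y\mid X_{<i},Y,x)+16q\,I(x_i;y\mid X_{<i},Y).
\end{aligned} \tag{13}
$$
In the second line, we revealed the other agents' data in the first term and used independence across agents in both terms. For even vertices, the same bound holds with $(X_{<i},Y)$ replaced by $(X,Y_{>i})$.

*Step 4: a random order.* Order the agents uniformly at random, independently of everything else, and let $M$ be the middle third. The average of $\sum_{i\in M}S_i$ over the order is $\frac13\sum_iS_i$. Jensen's inequality and Lemma 6 give
$$
\mathcal I(\tau)\le9\,\mathbb E_{\rm order}\sum_{i\in M}\mathbb E(S_i-R_i)^2. \tag{14}
$$
Fix a position in the middle third and the set of agents before it. The agent $i$ at this position is uniform among the remaining agents, of whom there are at least $n/3\ge T$.

Given $(X_{<i},Y)$, the earlier agents contribute only to the offset in (10), and the remaining agents are independent. By (P2) and Lemma 4, the terms $\mathcal H(a_i;y\mid X_{<i},Y,x)$ sum to at most $6T$ over the possible choices of $i$. By independence, the terms $I(x_i;y\mid X_{<i},Y)$ sum to at most $I(x;y\mid X_{<i},Y)$. Lemma 5 bounds this by $CT\ln(qn/T)$.

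The average of (13) is thus at most $CT(q^2+q\ln(qn/T))/n$. The even vertices are treated in the same way, by fixing the set of later agents. Substitution into (12) and (14) completes the proof. ∎

**Theorem 3.** *Let $m\ge1$, $L\ge\mu$, $\delta\in(0,1)$, $T\ge1$, and $N\ge CT/\delta^2$. Let $\Theta$ be the ball of radius $G/(2\mu)$ about the origin. For every protocol with $T$ channel uses, there are quadratic costs and time-invariant coefficients satisfying Assumptions 1 and 2 for which*
$$
\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,\frac{G^2}{\mu^2}\,\frac{\delta^4}{T}.
$$

*Proof.* Put $n=3\beta q^2T$, where $\beta\ge3$ is an absolute integer chosen below. The hypothesis on $N$ ensures $n\le N$. Draw $\tau$ with density $2\cos^2(\pi\tau)$ on $[-1/2,1/2]$, and draw $n$ pairs $(x_i,a_i)$ as in Section IV-A.

Give each pair to $\lfloor N/n\rfloor$ agents. Give any remaining agents datum $0$ and coefficient $1$. For a fixed unit vector $\phi$, an agent with datum $z$ has cost
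$$
f(\theta)=\frac\mu2\Big\|\theta-\frac{G}{2\mu}z\phi\Big\|^2 .
$$
Both assumptions hold. Moreover, $\theta^*=\zeta G\bar x\phi/(2\mu)$, where $\bar x=n^{-1}\sum_ix_i$ and $\zeta=n\lfloor N/n\rfloor/N\ge1/2$. It suffices to bound the Bayes error of an arbitrary estimate $\hat x$ of $\bar x$.

Fix all randomness of the protocol. Adding the signals of the agents that share a pair puts the transcript in the form (10). Grant the server one further measurement, $\sum_ia_ix_i$, and define
$$
\hat\tau=q\Big(\hat x-\frac1n\sum_ia_ix_i\Big).
$$
By (P1), given $\tau$, the variable $(q/n)\sum_i(1-a_i)x_i$ has mean $\tau$ and variance at most $9/n$. Hence
$$
\mathbb E(\hat\tau-\tau)^2\le2q^2\,\mathbb E(\hat x-\bar x)^2+\frac{6}{\beta q^2T}. \tag{15}
$$
The van Trees inequality [15] bounds the Bayes squared error from below by the reciprocal of the sum of $\mathbb E\,\mathcal I(\tau)$ and the Fisher information of the prior. Our prior vanishes at the endpoints and has information $4\pi^2$. Lemma 7, with $T+1$ measurements, gives
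$$
\mathbb E(\hat\tau-\tau)^2\ge\frac1{\mathbb E\,\mathcal I(\tau)+4\pi^2}\ge\frac{c_1}{q^2T\ln\beta},
$$
where $c_1$ does not depend on $\beta$. Choose $\beta$ so that $6/\beta\le c_1/(2\ln\beta)$. Then (15) yields $\mathbb E(\hat x-\bar x)^2\ge c/(q^4T)$. Since $q\le5/\delta$, the theorem follows. ∎

Theorem 1 with $d=m$ and Theorem 3 together give the main result.

**Corollary 1.** *Let $\Theta$ be the ball of Theorem 3. If*
$$
C25^mm\kappa^2\ln^3(3T/\delta)\le T\le c\,\delta^2N,
$$
*then*
$$
c\,\frac{G^2\delta^4}{\mu^2T}\ \le\ \inf_{\text{protocols}}\ \sup_{f,\alpha}\ \mathbb E\|\hat\theta-\theta^*\|^2\ \le\ C\,\frac{G^2\delta^4}{\mu^2T}.
$$
*This holds whether the supremum is over all coefficients allowed by Assumption 2 or only over time-invariant ones.*

## V. NUMERICAL EXAMPLE

The following figures are evaluations of formulas, not simulations. Let $N=10^6$, $\delta=0.01$, $\Theta=[0,1]$, and $f_i(\theta)=(\theta-w_i)^2/2$. Half of the agents have $w_i=1$ and coefficient $1.01$. The others have $w_i=0$ and coefficient $0.99$. Thus $\theta^*=0.5$. We aim for a root mean squared error of $10^{-4}$.

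FedCOTA converges to the weighted mean $0.505$, so it never reaches this accuracy. Polling $n$ agents without replacement has variance $(N-n)/(4n(N-1))$ and needs about $9.6\times10^5$ channel uses.

For the proposed modulation, $\Omega\approx71$, and the frequency $\omega=\Omega$ is admissible for every mean in $[0,1]$. Nine successful doubling calls provide the initial accuracy required by Lemma 2. By (5), the final call then has root mean squared error at most
$$
\frac{e}{2\pi\Omega\sqrt n}\approx\frac{6.1\times10^{-3}}{\sqrt n}
$$
to leading order in $n$. It needs about $3.7\times10^3$ channel uses. This count applies to every $N$ and every coefficient sequence in $[0.99,1.01]$.

## VI. CONCLUSION

With many agents and a channel tolerance $\delta$, the minimax error of over-the-air federated learning has order $\delta^4/T$. Identically distributed coefficients are therefore unnecessary for exact convergence. In the range of Corollary 1, estimating the coefficients can improve the worst-case error by at most a constant factor, even if they never change.

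We have not optimized the constants. The dimension-free upper bound requires $T$ to be exponential in $m$. For shorter horizons, our bounds differ by the factor $\lceil m/d\rceil$ in Theorem 1, and the optimal dependence on dimension remains open.

## VII. APPENDIX: PROOFS OF LEMMAS 4 AND 5

For fixed $x$, write (10) as $y=o(y)+U(y)a$, where row $k$ depends only on $y_{<k}$. A vector $a$ produces $y$ exactly when it solves this equation. The vectors producing a given partial transcript thus form an affine subspace, on which the next measurement is a fixed affine function. The changes of variables below follow by applying Fubini's theorem to these subspaces, one measurement at a time.

### A. Proof of Lemma 4

We use the entropy form [16] of the geometric Brascamp–Lieb inequality. If unit vectors $g_i$ and weights $\gamma_i>0$ satisfy $\sum_i\gamma_ig_ig_i^\top=\mathrm{Id}$, then every bounded random vector $w$ with finite differential entropy satisfies
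$$
h(w)\le\sum_i\gamma_i\,h(g_i^\top w). \tag{16}
$$
Applying it to the coordinates of a subspace follows Ball's argument for sections of the cube [17].

The lemma is immediate if $T\ge n$, so let $T<n$. By translation and scaling, assume that $\mathbb Ea_i=0$ and $r=1$. The density $\varphi_i$ of $a_i$ is then at most $2$.

Subtract the offsets and orthonormalize the measurement vectors successively. If a vector is redundant, replace it by a new orthogonal one, which only adds information. We may thus assume that $y=U(y)a$, where $U(y)$ has orthonormal rows. Complete these rows measurably to an orthonormal basis, and let $w\in\mathbb R^{n-T}$ be the remaining coordinates of $a$. The bijection $a\mapsto(y,w)$ preserves Lebesgue measure, so
$$
\sum_ih(a_i)=h(y)+h(w\mid y). \tag{17}
$$
Both terms on the right are finite, because their sum is finite and both variables are bounded.

Let $\gamma_i(y)\in[0,1]$ be the squared norm of the projection of the $i$-th coordinate vector onto $\ker U(y)$. Then $\sum_i(1-\gamma_i)=T$. Given $y$, each $a_i$ is a constant plus $\sqrt{\gamma_i}\,g_i^\top w$, and the vectors with $\gamma_i>0$ satisfy the hypothesis of (16). Write $h_y$ for entropy under the conditional law. Since $-\gamma\ln\gamma\le1-\gamma$,
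$$
h_y(w)\le\sum_{i:\gamma_i>0}\gamma_i\,h_y(a_i)+T/2 .
$$
Let $D_i(y)$ be the relative entropy of $P_{a_i\mid y}$ from $P_{a_i}$. Then $h_y(a_i)=-D_i(y)-\mathbb E[\ln\varphi_i(a_i)\mid y]$. Also,
$$
-\gamma_i\ln\varphi_i\le-\ln\varphi_i+(1-\gamma_i)\ln2 .
$$
Substituting into (17), with the convention $0\cdot\infty=0$, gives
$$
\mathbb E\sum_i\gamma_iD_i\le h(y)+(1/2+\ln2)T. \tag{18}
$$

Put $d_i(y)=H^2(P_{a_i\mid y},P_{a_i})$ and $z=T^{-1}\mathbb E\sum_id_i$. Since $d_i\le\min\{D_i,2\}$, we have $zT\le\mathbb E\sum_i\gamma_iD_i+2T$.

Each $a_i$ has a range of length one, and total variation distance is at most $H$. Therefore $|\mathbb E[a_i\mid y]|^2\le d_i$. Since $y=U(y)\mathbb E[a\mid y]$, it follows that $\mathbb E\|y\|^2\le zT$. The Gaussian maximum entropy bound gives $h(y)\le(T/2)\ln(2\pi ez)$. With (18), we conclude that
$$
z\le5/2+\ln2+\tfrac12\ln(2\pi ez).
$$
This inequality fails for every $z\ge6$. ∎

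### B. Proof of Lemma 5

For $E\subseteq\{1,\dots,n\}$ with $|E|\le T$, let
$$
\Delta_E=\Big\{b\in[0,\infty)^E:\sum_{i\in E}b_i\le2n\Big\}.
$$
For $x'\in\{-1,1\}^E$, run (10) with data $x'$ and coefficients $b$ on $E$, and with coefficients zero elsewhere. Let $\nu_{E,x'}$ be the image of Lebesgue measure on $\Delta_E$ under the resulting transcript map. For empty $E$, it is a unit point mass. We claim that, for every $x$,
$$
P_{y\mid x}\le\nu:=\sum_{E,x'}q^{|E|}\nu_{E,x'}. \tag{19}
$$

Fix $x$ and a transcript $y$ produced by some $a\in[0,2]^n$. Minimize $\sum_ib_i$ subject to $b\ge0$ and $U(y)b=y-o(y)$. This linear program is feasible, with value at most $2n$. It has an optimal solution whose support $E$ indexes linearly independent columns. Thus $|E|\le T$, and $y$ is also produced by the experiment defining $\nu_{E,x_E}$.

Let $P$ be the set of rows of the submatrix $U_E(y)$ that are not in the span of its earlier rows. Then $|P|=|E|$. Partition the possible transcripts into finitely many Borel classes according to $(E,P)$, using the first admissible $E$ in a fixed order. Let $\mathcal A$ be a Borel subset of one class.

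In the experiment defining $\nu_{E,x_E}$, each output outside $P$ is determined by the earlier outputs. Hence $y\mapsto y_P$ is injective on $\mathcal A$. Each row in $P$ contributes to the Jacobian its distance from the span of the earlier rows. The product of these distances is $|\det U_{P,E}(y)|$, so
$$
\nu_{E,x_E}(\mathcal A)=\int_{\{y_P:\,y\in\mathcal A\}}\frac{dy_P}{|\det U_{P,E}(y)|}. \tag{20}
$$

In the actual experiment, condition on the coefficients outside $E$. This gives adaptive measurements of $a_E$ with the same matrix $U_E(y)$ and different offsets. The Lebesgue measure of the vectors $a_E$ producing a transcript in $\mathcal A$ is therefore the integral in (20), restricted to the attainable transcripts. The density of $a_E$ is at most $q^{|E|}$. Thus $\mathbb P(y\in\mathcal A\mid x)\le q^{|E|}\nu_{E,x_E}(\mathcal A)$, and summing over the classes proves (19).

Finally, the total mass of $\nu$ is
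$$
|\nu|=\sum_{k=0}^T\binom nk(2q)^k\frac{(2n)^k}{k!}
\le\Big(\sum_{k=0}^T\frac{(2n\sqrt q)^k}{k!}\Big)^2
\le\Big(\frac{2en\sqrt q}{T}\Big)^{2T}.
$$
By (19), each $P_{y\mid x}$ has relative entropy at most $\ln|\nu|$ from $\nu/|\nu|$. Hence $I(x;y)\le\ln|\nu|$. ∎
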